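\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title[Optimal Safe Approximation of Multivariate DRO]{Safe Approximations of Multivariate Distributionally Robust Constraints with an Optimal Number of Integer Variables}
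\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributionally robust constraints on a weighted sum of the probabilities of $k$ boxes in $\R^m$. The boxes are the decisions, and the ambiguity set is described by two moments and by confidence sets. Dienstbier, Liers and Rolfes gave a mixed-integer semidefinite safe approximation whose number of binary variables grows like $\delta^{-m}$ in the grid width $\delta$, and they left its accuracy open. For confidence sets composed of boxes, we construct safe approximations that accept every decision satisfying the constraint with slack $\eta$. The first is an explicit mixed-integer semidefinite program of size $O(\log(1/\eta))$ with $2km\log_2(1/\eta)+O(1)$ binary variables. Its optimal value converges exponentially fast in its size for all but finitely many right-hand sides. The second has size $O(\log^3(1/\eta))$, needs only $(km-\frac12)\log_2(1/\eta)+O(1)$ binary variables, and is linear if the weights are nonnegative. For all $k$ and $m$, we show that this number is worst-case optimal up to the additive constant, even among mixed-integer convex models of arbitrary size.
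\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with distributionally robust optimization (DRO) problems in which the decisions are regions that an uncertain vector should hit or avoid. Let $t$ be a random vector in a compact set $T\subseteq\R^m$ whose distribution is only known to belong to an ambiguity set $\Pcal$. A decision $x$ is robust if
\begin{equation}\label{eq:dro}
 b\le \Phi(x)\coloneqq\inf_{\P\in\Pcal}\E_\P\big(v(x,t)\big).
\end{equation}
Here $v(x,\cdot)$ is a linear combination of the indicator functions of $k$ boxes, and $x$ lists the corners of these boxes. In general, $\Phi$ is neither concave nor continuous.

Our starting point is the main theorem of Dienstbier, Liers and Rolfes \cite[Theorem~3]{DLR}. They sample $T=[0,M]^m$ on a grid of width $\delta$ and obtain a safe approximation of \eqref{eq:dro}, that is, a sufficient condition for it. It is a mixed-integer semidefinite program (MISDP) with
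\begin{equation}\label{eq:oldsize}
 (2m+1)\,k\,(M/\delta+1)^m
\end{equation}
binary variables. Their theorem does not say how many robust decisions are lost. They name a convergence proof and a smaller model as goals for further work.

We give convergent models of logarithmic or polylogarithmic size and determine how many integer variables are needed. Call a safe approximation \emph{$\eta$-tight} if it accepts every $x$ with $\Phi(x)\ge b+\eta$. For confidence sets composed of boxes, we prove the following, where the hidden constants do not depend on $\eta$.
\begin{itemize}
\item There is an explicit $\eta$-tight MISDP with $2km\log_2(1/\eta)+O(1)$ binary variables and total size $O(\log(1/\eta))$. Its size is polynomial in the dimension for a fixed total number of boxes, and vice versa (Theorem~\ref{thm:explicit}). Its optimal value has error $O(\eta)$ for all but finitely many $b$ (Corollary~\ref{cor:conv}).
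\item The number of binary variables can be lowered to $(km-\frac12)\log_2(1/\eta)+O(1)$ at size $O(\log^3(1/\eta))$. For nonnegative weights, no semidefinite constraint is needed (Theorem~\ref{thm:sharp}).
\item For all $k$ and $m$, there is an instance on which every $\eta$-tight mixed-integer convex model has at least $(km-\frac12)\log_2(1/\eta)-O(1)$ integer variables. In particular, it has no exact mixed-integer convex reformulation (Theorem~\ref{thm:lower}).
\end{itemize}
For arbitrary Borel confidence sets, $\eta$-tight models need not exist. We show that logarithmically many binary variables still suffice for decisions on a grid (Proposition~\ref{prop:borel}).

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} fixes the setting. The safe approximations are derived in Section~\ref{sec:main}. Section~\ref{sec:example} solves a family of examples in closed form and deduces the lower bound.

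\section{Literature Review}\label{sec:lit}

A broad account of DRO is given in \cite{KSW}. The moment conditions used below are those of Delage and Ye \cite{DY}, and confidence sets were studied systematically by Wiesemann, Kuhn and Sim \cite{WKS}. The underlying duality theory can be found in \cite{Shapiro}.

For a \emph{fixed} event, worst-case probabilities under moment information can often be computed by semidefinite programming, see Bertsimas and Popescu \cite{BP} and Vandenberghe, Boyd and Comanor \cite{VBC}. Our Lemma~\ref{lem:lmi} is a certificate of this classical kind. Once the event depends on the decision, such certificates become bilinear. This difficulty is familiar from joint chance constraints \cite{ZKR}. Bilinear reformulations and a primal decomposition method appear in the recent work of Tian and Zeng \cite{TZ}.

Closest to the present article are \cite{DLR} and its univariate companion by Dienstbier, Liers, R\"osel and Rolfes \cite{DLRR}. The October 2026 version of the latter treats one variable interval and ambiguity sets with a density envelope. It proves an error bound linear in the grid width, convergence of optimal values under strict feasibility, and an a posteriori enclosure of the optimal value. The enclosure in Corollary~\ref{cor:conv} follows that idea. We are not aware of an earlier error bound or lower bound for the multivariate problem.

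We use several tools from mixed-integer modeling. Linearizing products by binary expansion is standard \cite{Glover,GACD}. Formulations with logarithmically many binary variables were developed for disjunctions in \cite{VN} and for quadratic terms in \cite{BHH}. Our lower bound rests on the parity argument behind the midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ}. The matching upper bound uses the parametrization theorem of Yomdin and Gromov \cite{Gromov}, in the form given by Binyamini and Novikov \cite{BN}.

\section{Problem Setting and Notation}\label{sec:setting}

\subsection{DRO Constraints with Variable Boxes}
We work in Case~2 of \cite{DLR}, but denote the weights by $w_i$. Let $T=[0,M]^m$, $k\ge1$ and $n\coloneqq2km$. The decision space is
\[
 \Xcal\coloneqq\big\{x=(x_i^-,x_i^+)_{i\in[k]}\in[0,M]^n:\ x_i^-\le x_i^+\text{ for all }i\big\}.
\]
With $X_i=[x_i^-,x_i^+]\subseteq T$ and real weights $w_i$, we set
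\[
 v(x,t)\coloneqq\sum_{i=1}^k w_i\one_{X_i}(t),\qquad W\coloneqq\sum_{i=1}^k|w_i|>0.
\]
Any two values of $v$ differ by at most $W$. Given a polytope $C\subseteq\R^n$ and $c\in\R^n$, the problem of interest is
\begin{equation}\label{eq:outer}
 \opt(b)\coloneqq\sup\{c^\top x:\ x\in C\cap F(b)\},\qquad F(b)\coloneqq\{x\in\Xcal:\ \Phi(x)\ge b\}.
\end{equation}

A \emph{mixed-integer convex model} with $q$ integer variables is a convex set $Q\subseteq\R^n\times\R^{n'}\times\R^q$. It \emph{accepts} $x$ if $(x,u,z)\in Q$ for some $u\in\R^{n'}$ and $z\in\Z^q$. It is an \emph{$\eta$-tight safe approximation} if
\begin{equation}\label{eq:tight}
 F(b+\eta)\ \subseteq\ \{x:\ x\text{ is accepted}\}\ \subseteq\ F(b).
\end{equation}
The \emph{size} of a linear or semidefinite model is its number of variables and constraints, where a matrix inequality counts with its number of entries.

\subsection{Moment Bounds and Confidence Sets}
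Let $\mu\in T$, $\Sigma\succ0$ and $\varepsilon_\mu,\varepsilon_\Sigma>0$, and put
\[
 A_1(t)\coloneqq\begin{bmatrix}\Sigma&t-\mu\\(t-\mu)^\top&\varepsilon_\mu\end{bmatrix},\qquad
 A_2(t)\coloneqq\varepsilon_\Sigma\Sigma-(t-\mu)(t-\mu)^\top.
\]
For $i$ in a finite set $I$, let $T_i\subseteq T$ be a Borel set, $s_i\in\{\pm1\}$ and $s_i\varepsilon_i\in[0,1]$. The ambiguity set $\Pcal$ consists of the Borel probability measures on $T$ with
\begin{subequations}
\begin{align}
 &\E_\P(A_1)\succeq0,\qquad \E_\P(A_2)\succeq0,\label{eq:moments}\\
 &s_i\,\P(T_i)\ge\varepsilon_i\qquad\text{for all }i\in I.\label{eq:conf}
\end{align}
\end{subequations}

\begin{assumption}\label{as:slater}
There are $\P_0\in\Pcal$ and $\kappa>0$ with $\E_{\P_0}(A_l)\succeq\kappa\,\mathrm{Id}$ for $l=1,2$.
\end{assumption}

\begin{assumption}\label{as:boxes}
Each $T_i$ is formed from closed axis-parallel boxes in $T$ by finitely many unions, intersections and complements.
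\end{assumption}

We list the boxes in these descriptions, with repetitions, as $X_i=[x_i^-,x_i^+]$ for $i=k+1,\dots,r$. Thus $r$ is the total number of variable and fixed boxes, and $|I|\le r$. Both assumptions are in force unless stated otherwise. No slack is required in \eqref{eq:conf}, so probabilities may be prescribed exactly. The confidence sets need not be nested.

\subsection{Relation to the Literature}
In \cite[Lemma~1]{DLR} it is required that
\begin{equation}\label{eq:old}
 \mu\in T_i\ \text{ if }s_i=1,\qquad \mu\notin T_i\ \text{ if }s_i=-1.
\end{equation}
This implies Assumption~\ref{as:slater}, with $\P_0$ the Dirac measure at $\mu$ and $\kappa=\min_l\lambda_{\min}(A_l(\mu))$. Unlike \eqref{eq:old}, our assumption permits lower bounds on the mass of sets far from $\mu$.

The guarantee in \cite{DLR} is stated for continuous substitutes of the indicator functions, and it presupposes that the grid has nearby points in all level sets of a certain simple function \cite[Lemma~2]{DLR}. We work with the indicator functions themselves and need no such condition. Assumption~\ref{as:boxes} is not made in \cite{DLR}. Remark~\ref{rem:disc} shows that \eqref{eq:tight} can be unattainable without it, and Proposition~\ref{prop:borel} covers the general case.

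\section{Tight safe approximations of constraints dependent on simple functions}\label{sec:main}

We begin by dualizing \eqref{eq:dro}. For positive semidefinite matrices $Y=(Y_1,Y_2)$ of orders $m+1$ and $m$, and for $y\in\R^I_{\ge0}$, define
\begin{align*}
 p_Y(t)&\coloneqq\langle A_1(t),Y_1\rangle+\langle A_2(t),Y_2\rangle,\\
 f_{Y,y}(x,t)&\coloneqq v(x,t)-p_Y(t)-\sum_{i\in I}y_i\big(s_i\one_{T_i}(t)-\varepsilon_i\big).
\end{align*}
If $g_Y\in\R^m$ consists of the first $m$ entries of the last column of $Y_1$, then
\begin{equation}\label{eq:p}
 p_Y(t)=p_Y(\mu)+2g_Y^\top(t-\mu)-(t-\mu)^\top Y_2(t-\mu).
\end{equation}
In particular, $p_Y$ is concave. We set
\begin{gather*}
 L\coloneqq(\sqrt m+2mM)\,W/\kappa,\qquad U\coloneqq(|I|+1)!\,(W+LM),\\
 \Dcal\coloneqq\big\{(Y,y):\ Y_1,Y_2\succeq0,\ \Tr Y_1+\Tr Y_2\le W/\kappa,\ y\in[0,U]^I\big\}.
\end{gather*}
The $2\times2$ principal minors of $Y_1$ give $2\|g_Y\|_2\le\Tr Y_1$. Hence $\|\nabla p_Y\|_2\le\Tr Y_1+2\sqrt mM\Tr Y_2$ on $T$. The trace bound in $\Dcal$ therefore implies
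\begin{equation}\label{eq:lip}
 \|\nabla p_Y(t)\|_1\le L,\qquad|p_Y(t)-p_Y(t')|\le L\|t-t'\|_\infty\qquad(t,t'\in T).
\end{equation}

The following version of strong duality allows discontinuous integrands and bounds the multipliers uniformly in $x$. It does not use Assumption~\ref{as:boxes}.

\begin{theorem}\label{thm:dual}
Let $x\in\Xcal$. Then $\Phi(x)\ge\inf_{t\in T}f_{Y,y}(x,t)$ for all $(Y,y)\in\Dcal$, and equality holds for some $(Y,y)\in\Dcal$.
\end{theorem}

\begin{proof}
Every $\P\in\Pcal$ satisfies $\E_\P(v)\ge\E_\P(f_{Y,y})$, which gives the inequality.

Let $\Qcal$ be the convex set of probability measures on $T$ that satisfy \eqref{eq:conf}. The finite-dimensional convex sets
\[
 \{(\E_\P v,\E_\P A_1,\E_\P A_2):\P\in\Qcal\}\quad\text{and}\quad\{(a,Z_1,Z_2):a<\Phi(x),\ Z_1,Z_2\succ0\}
\]
are disjoint. Separating them yields $\alpha\ge0$ and $Y_1,Y_2\succeq0$, not all zero, such that
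\begin{equation}\label{eq:sep}
 \E_\P(\alpha v-p_Y)\ge\alpha\Phi(x)\qquad\text{for all }\P\in\Qcal.
\end{equation}
For $\P=\P_0$ we get $\kappa(\Tr Y_1+\Tr Y_2)\le\alpha W$. Hence $\alpha>0$. We scale to $\alpha=1$, and $Y$ then satisfies the trace bound.

Partition $T$ into the nonempty sets $G_\pi$ on which $(\one_{T_i})_{i\in I}$ equals $\pi\in\{0,1\}^I$. Let $v_\pi$ be the infimum of $v-p_Y$ on $G_\pi$, and let $v_*=\min_\pi v_\pi$. By \eqref{eq:lip}, $0\le v_\pi-v_*\le W+LM$. Consider the linear program
\[
 \min_{z\ge0}\Big\{\sum_\pi(v_\pi-v_*)z_\pi:\ \sum_\pi z_\pi=1,\ \ s_i\sum_\pi\pi_iz_\pi\ge\varepsilon_i\ \ (i\in I)\Big\}.
\]
It has the feasible point $z_\pi=\P_0(G_\pi)$. If $z$ is feasible, then placing mass $z_\pi$ at any point of $G_\pi$ gives a measure in $\Qcal$. By \eqref{eq:sep}, the optimal value is thus at least $\Phi(x)-v_*$. The dual program is
\[
 \max_{y_*\in\R,\ y\ge0}\Big\{y_*+\sum_{i\in I}\varepsilon_iy_i:\ y_*+\sum_{i\in I}s_i\pi_iy_i\le v_\pi-v_*\ \text{ for all }\pi\Big\}.
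\]
Its feasible set contains no line, so it has an optimal vertex. This vertex solves a nonsingular system of order $|I|+1$ with coefficients in $\{0,\pm1\}$ and right-hand sides in $[0,W+LM]$. Cramer's rule gives $y_i\le U$. Finally, for $t\in G_\pi$,
\[
 f_{Y,y}(x,t)\ge v_\pi-\sum_{i\in I}s_i\pi_iy_i+\sum_{i\in I}\varepsilon_iy_i\ge v_*+y_*+\sum_{i\in I}\varepsilon_iy_i\ge\Phi(x).\qedhere
\]
\end{proof}

\subsection{A finite robust counterpart without sample points}

By Theorem~\ref{thm:dual}, we have to certify that $f_{Y,y}(x,\cdot)\ge b$ on $T$. Instead of sampling $T$, we cover it by regions that move with the decision.

The \emph{endpoints of direction $j\in[m]$} are the $2r+2$ symbols $0$, $M$ and $x_{ij}^\pm$, $i\in[r]$. The symbols $x_{ij}^\pm$ with $i\le k$ are \emph{variable}, and the others are \emph{fixed}. The \emph{order type} $o(x)$ of $x$ lists, for all pairs of endpoints $e,e'$ of a common direction, the bit that equals $1$ exactly if $e\le e'$.

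Each box $X_i$, $i\in[r]$, has $2m+1$ \emph{positions}. The inner position is the system $x_i^-\le t\le x_i^+$. The outer positions are the single inequalities $t_j<x_{ij}^-$ and $t_j>x_{ij}^+$. A \emph{pattern} $S$ is the system formed by the inequalities $0\le t_j\le M$, $j\in[m]$, and at most $\min\{r,2m\}$ positions. The set $\Scal$ of all patterns does not depend on $x$, and
\begin{equation}\label{eq:K}
 K\coloneqq|\Scal|\le\big((2m+1)r+1\big)^{\min\{r,2m\}}.
\end{equation}
We write an inequality $\nu\in S$ as $\sigma_\nu(t_{j_\nu}-e_\nu)\le0$ or $\sigma_\nu(t_{j_\nu}-e_\nu)<0$, with $\sigma_\nu\in\{\pm1\}$ and an endpoint $e_\nu$. The solution set $R_S(x)$ of $S$ is a product of intervals. We call it a \emph{cell} if it is nonempty and $\one_{X_1},\dots,\one_{X_r}$ are constant on it.

\begin{lemma}\label{lem:cells}
\leavevmode
\begin{enumerate}
\item[(a)] For every $x\in\Xcal$, the cells cover $T$.
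\item[(b)] For each $S\in\Scal$, a Boolean circuit of size $\poly(m,r)$ computes from $o(x)$ bits $a_S$, $\chi_{S,i}$ $(i\in[r])$ and $\tau_{S,i}$ $(i\in I)$ with the following property. We have $a_S=1$ exactly if $R_S(x)$ is a cell, and then $\one_{X_i}=\chi_{S,i}$ and $\one_{T_i}=\tau_{S,i}$ on $R_S(x)$.
\item[(c)] If $o(x)=o(x')$, then $|\Phi(x)-\Phi(x')|\le L\|x-x'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $t\in T$, choose for every box a position that $t$ satisfies. These $r$ positions cut out a product of intervals $R\subseteq T$ that contains $t$ and on which all $\one_{X_i}$ are constant. Each of the $2m$ sides of $R$ is determined by one inequality, namely the tightest one, where strict inequalities win ties. We keep only the positions that supply these inequalities. This gives a pattern $S$ with $R_S(x)=R$.

(b) A system of bounds on the coordinates is solvable if and only if, in each direction, every lower bound $e$ and every upper bound $e'$ satisfy $e\le e'$, and $e<e'$ if one of the two is strict. This is a conjunction of bits of $o(x)$ and their negations. Let $\chi_{S,i}$ indicate that $S$ is solvable together with the inner position of $X_i$. Let $\chi'_{S,i}$ indicate that $S$ is solvable together with some outer position of $X_i$. Then $R_S(x)$ is a cell if and only if $S$ is solvable and $\chi_{S,i}\chi'_{S,i}=0$ for all $i$. We obtain $\tau_{S,i}$ by evaluating the Boolean description of $T_i$ at $\chi_{S,k+1},\dots,\chi_{S,r}$.

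(c) Let $(Y,y)$ attain equality in Theorem~\ref{thm:dual} for $x$. Let $t'\in T$, and choose a cell $R_S(x')\ni t'$. By (b), $R_S(x)$ is a cell with the same indicator values. The sides of the two cells are maxima and minima of the same endpoints. Thus $t'$ has $\ell_\infty$-distance at most $\|x-x'\|_\infty$ from $R_S(x)$, and \eqref{eq:lip} gives $f_{Y,y}(x',t')\ge\Phi(x)-L\|x-x'\|_\infty$. The claim follows from Theorem~\ref{thm:dual} and symmetry.
\end{proof}

On a cell, it remains to bound the concave quadratic function $p_Y$. One matrix inequality does this without loss. We denote the unit vectors of $\R^m$ by $\mathbf u_j$.

\begin{lemma}\label{lem:lmi}
Let $(Y,y)\in\Dcal$ and $h\in\R$. Let $\hat R\subseteq T$ be the solution set of finitely many inequalities $\sigma_\nu(t_{j_\nu}-\hat e_\nu)\le0$, and put
\[
 B(Y,h,\lambda,\hat e)\coloneqq
 \begin{bmatrix}
 Y_2&\frac12\sum_\nu\lambda_\nu\sigma_\nu\mathbf u_{j_\nu}-g_Y\\[2pt]
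 \big(\frac12\sum_\nu\lambda_\nu\sigma_\nu\mathbf u_{j_\nu}-g_Y\big)^\top&h-p_Y(\mu)+\sum_\nu\lambda_\nu\sigma_\nu(\mu_{j_\nu}-\hat e_\nu)
 \end{bmatrix}.
\]
If $B\succeq0$ for some $\lambda\ge0$, then $p_Y\le h$ on $\hat R$. Conversely, if $\hat R\ne\emptyset$ and $p_Y\le h$ on $\hat R$, then $B\succeq0$ for some $\lambda$ with entries in $[0,L]$.
\end{lemma}

\begin{proof}
By \eqref{eq:p}, $B\succeq0$ is equivalent to
\begin{equation}\label{eq:global}
 p_Y(t)\le h+\sum_\nu\lambda_\nu\sigma_\nu(t_{j_\nu}-\hat e_\nu)\qquad\text{for all }t\in\R^m.
\end{equation}
This proves the first claim. For the converse, let $t^*$ maximize $p_Y$ on $\hat R$. For each $j$ with $\partial_jp_Y(t^*)\ne0$, some inequality $\nu$ with $j_\nu=j$ and $\sigma_\nu=\operatorname{sign}\partial_jp_Y(t^*)$ is tight at $t^*$. Choose one, and set $\lambda_\nu=|\partial_jp_Y(t^*)|\le L$. Set all other multipliers to zero. The sum in \eqref{eq:global} then equals $\nabla p_Y(t^*)^\top(t-t^*)$. So \eqref{eq:global} follows from concavity and $p_Y(t^*)\le h$.
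\end{proof}

\subsection{An explicit approximation of logarithmic size}

Two sources of nonconvexity are left: the order type and the products $\lambda_\nu e_\nu$. We represent the order type exactly, since $\Phi$ may jump when it changes. Endpoints are rounded only inside the products. We use two standard devices.

\begin{remark}\label{rem:lin}
If $z\in\{0,1\}$ and $0\le\lambda\le\Lambda$, then $u=z\lambda$ is equivalent to
\[
 0\le u\le\Lambda z,\qquad\lambda-\Lambda(1-z)\le u\le\lambda.
\]
After a shift, this linearizes the product of a bit with any bounded variable. If $\lambda$ is a bit and $\Lambda=1$, it models an \textsc{and} gate, while $1-z$ models negation. Hence a Boolean circuit with binary inputs can be modeled by $O(1)$ linear constraints and \emph{continuous} variables per gate. The gate variables automatically take the correct values in $\{0,1\}$.
\end{remark}

Let $0<\eta\le LM/2$, and set
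\[
 N\coloneqq\lceil\log_2(LM/\eta)\rceil,\qquad\delta\coloneqq M2^{-N},\qquad\rho\coloneqq2\lceil\log_2(2r+2)\rceil.
\]
Each variable endpoint $e$ receives $N+\rho$ binary variables. The first $N$ of them, $z_{e,0},\dots,z_{e,N-1}$, define
\[
 \underline e\coloneqq\delta\sum_{l=0}^{N-1}2^lz_{e,l},\qquad\overline e\coloneqq\underline e+\delta.
\]
For fixed endpoints, let $\underline e=\overline e=e$. For an inequality $\nu$ of a pattern, we put $\hat e_\nu=\overline{e_\nu}$ if $\sigma_\nu=1$, and $\hat e_\nu=\underline{e_\nu}$ otherwise.

The other $\rho$ binary variables encode an integer in $[0,2^\rho)$, the \emph{rank} of $e$. In each direction, the distinct values of the fixed endpoints get the constant ranks $0,\,2k+1,\,2(2k+1),\dots$ in increasing order. These ranks are smaller than $2^\rho$. A comparison circuit computes the bit $o_{ee'}$ that indicates whether the rank of $e$ is at most the rank of $e'$. The circuits of Lemma~\ref{lem:cells}(b) then compute $a_S$, $\chi_{S,i}$ and $\tau_{S,i}$ from $o=(o_{ee'})$.

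With $H\coloneqq|b|+W+2|I|U+LM+(W/\kappa)\max_l\|A_l(\mu)\|_2$, the model consists of these circuits and the constraints
\begin{subequations}\label{eq:model}
\begin{align}
 &x\in\Xcal,\qquad\gamma-2Mo_{ee'}\le e-e'\le M(1-o_{ee'})&&\forall e,e',\label{eq:order}\\
 &\begin{bmatrix}\gamma&1\\1&\gamma'\end{bmatrix}\succeq0,\label{eq:strict}\\
 &\underline e\le e\le\overline e&&\forall e,\label{eq:round}\\
 &h_S=\sum_{i=1}^kw_i\chi_{S,i}-\sum_{i\in I}y_i(s_i\tau_{S,i}-\varepsilon_i)-b+H(1-a_S)&&\forall S\in\Scal,\label{eq:height}\\
 &B\big(Y,h_S,\lambda_S,(\hat e_\nu)_{\nu\in S}\big)\succeq0,\qquad\lambda_S\in[0,L]^S&&\forall S\in\Scal,\label{eq:cert}\\
 &(Y,y)\in\Dcal.
\end{align}
\end{subequations}
In \eqref{eq:order}, $e$ and $e'$ range over the endpoints of a common direction. Every product in \eqref{eq:model} is a sum of products of a bit and a bounded variable. By Remark~\ref{rem:lin}, the model is an MISDP.

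\begin{theorem}\label{thm:explicit}
The MISDP \eqref{eq:model} is an $\eta$-tight safe approximation. It has
\[
 2km\big(\lceil\log_2(LM/\eta)\rceil+2\lceil\log_2(2r+2)\rceil\big)
\]
binary variables, $K+3$ matrix inequalities of order at most $m+1$, and size at most $KN\poly(m,r)$.
\end{theorem}

\begin{proof}
The counts follow from the construction. Let $\hat R_S$ be the solution set of $\sigma_\nu(t_{j_\nu}-\hat e_\nu)\le0$, $\nu\in S$. Under \eqref{eq:round}, we have $R_S(x)\subseteq\hat R_S\subseteq T$. If $o=o(x)$ and $R_S(x)$ is a cell, then \eqref{eq:height} and Lemma~\ref{lem:cells}(b) give
\begin{equation}\label{eq:identity}
 h_S-p_Y(t)=f_{Y,y}(x,t)-b\qquad\text{for all }t\in R_S(x).
\end{equation}

\emph{Safety.} Consider a feasible solution. By \eqref{eq:strict}, $\gamma>0$. So \eqref{eq:order} forces $e\le e'$ if $o_{ee'}=1$, and $e>e'$ otherwise. Hence $o=o(x)$. Every $t\in T$ lies in a cell $R_S(x)\subseteq\hat R_S$. By \eqref{eq:cert} and Lemma~\ref{lem:lmi}, $p_Y(t)\le h_S$, and \eqref{eq:identity} gives $f_{Y,y}(x,t)\ge b$. Theorem~\ref{thm:dual} yields $x\in F(b)$.

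\emph{Tightness.} Let $x\in F(b+\eta)$. Choose the bits $z_{e,l}$ so that \eqref{eq:round} holds. At most $2k$ variable endpoints lie strictly between two consecutive fixed values of a direction, and $2k$ unused ranks are available there. Hence the ranks can be chosen so that $o=o(x)$. Let $\gamma\in(0,M]$ be the smallest positive difference of two endpoints of a common direction, and let $\gamma'=1/\gamma$. Then \eqref{eq:order} and \eqref{eq:strict} hold. By Theorem~\ref{thm:dual}, there is $(Y,y)\in\Dcal$ with $f_{Y,y}(x,\cdot)\ge b+\eta$ on $T$. We define $h_S$ by \eqref{eq:height}, and it remains to find $\lambda_S$.

If $a_S=1$, then \eqref{eq:identity} gives $p_Y\le h_S-\eta$ on the nonempty set $R_S(x)$. Each side of $\hat R_S$ lies within $\delta$ of the corresponding side of $R_S(x)$. By \eqref{eq:lip}, $p_Y\le h_S-\eta+L\delta\le h_S$ on $\hat R_S$, and Lemma~\ref{lem:lmi} provides $\lambda_S$.

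If $a_S=0$, the choice of $H$ gives $h_S\ge p_Y(\mu)+LM\ge\max_Tp_Y$. We apply Lemma~\ref{lem:lmi} to the $2m$ inequalities of $S$ that define $T$, and set the other multipliers to zero.
\end{proof}

For a comparison, take $m=2$ and $k=r=1$, as in the example of \cite{DLR}, and $\delta=2^{-10}M$. Then \eqref{eq:oldsize} exceeds five million, while \eqref{eq:model} has $56$ binary variables and $K\le6$.

Let $\val_\eta(b)$ be the supremum of $c^\top x$ over all $x\in C$ accepted by \eqref{eq:model}. The decision itself is never rounded, so the next statement needs no interior point of $C$.

\begin{corollary}\label{cor:conv}
For every $b$,
\[
 \opt(b+\eta)\le\val_\eta(b)\le\opt(b)\le\val_\eta(b-\eta)\le\opt(b-\eta).
\]
For all but finitely many $b$ with $C\cap F(b)\ne\emptyset$, the interval $[\val_\eta(b),\val_\eta(b-\eta)]$ has length $O(\eta)=O(2^{-N})$ as $\eta\to0$.
\end{corollary}

\begin{proof}
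The inequalities follow from \eqref{eq:tight} for $b$ and $b-\eta$. By Theorem~\ref{thm:dual}, for $x\in\Xcal$,
\begin{equation}\label{eq:formula}
 x\in F(b)\iff\exists(Y,y)\in\Dcal\ \ \forall t\in T:\ f_{Y,y}(x,t)\ge b.
\end{equation}
This is a first-order formula over the reals. By the Tarski--Seidenberg theorem, $\opt$ is a semialgebraic function on the interval where it is finite. Such a function is differentiable outside a finite set, and at each interior point of differentiability we have $\opt(b-\eta)-\opt(b+\eta)=O(\eta)$.
\end{proof}

\begin{remark}
Apart from the bound $W$, the weights enter \eqref{eq:model} only through the products $w_i\chi_{S,i}$. Theorem~\ref{thm:explicit} therefore remains valid if they are additional decisions with $\sum_i|w_i|\le W$. If only the weights are decisions, which is Case~1 of \cite{DLR} for boxes, then the order type is known and nothing is rounded. The same proof then gives an exact semidefinite reformulation.
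\end{remark}

\begin{remark}
The bound \eqref{eq:K} is polynomial if $m$ or $r$ is fixed. A standard reduction explains why one should not expect more. Given a CNF formula in $m$ variables, let $T=[0,1]^m$, $I=\emptyset$ and $w_i=1$, and take $\Sigma$ so large that \eqref{eq:moments} is redundant. Let $X_i$ be given by $t_j\le\frac12$ for the positive literals and $t_j\ge\frac12$ for the negative literals of clause $i$. The boxes cover $T$ exactly if the formula is unsatisfiable. In this case $\Phi(x)\ge1$, and otherwise $\Phi(x)=0$. So unless $\mathrm P=\mathrm{NP}$, one cannot build a $\frac12$-tight model and test acceptance in time polynomial in both $m$ and $r$.
\end{remark}

For general confidence sets, we combine Theorem~\ref{thm:dual} with the sampling idea of \cite{DLR}. The number of constraints then grows with the grid, but the number of binary variables stays logarithmic.

\begin{prop}\label{prop:borel}
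Let the $T_i$ be arbitrary Borel sets, and let Assumption~\ref{as:slater} hold. There is an MISDP with $2km(N+1)$ binary variables that accepts only points of $F(b)$ and accepts all points of $F(b+\eta)\cap\delta\Z^n$.
\end{prop}

\begin{proof}
Partition $[0,M]$ into the multiples of $\delta$ and the open intervals between them. Intersect the resulting product partition of $T$ with the sets $G_\pi$ from the proof of Theorem~\ref{thm:dual}, and pick one point $\bar t$ in each nonempty part. Encode each coordinate of $x\in\Xcal\cap\delta\Z^n$ by $N+1$ bits. Circuits compute all values $\one_{X_i}(\bar t)$ from these bits. We impose $(Y,y)\in\Dcal$ and the linear constraints $f_{Y,y}(x,\bar t)\ge b+\eta$ for all $\bar t$.

By Theorem~\ref{thm:dual}, all grid points of $F(b+\eta)$ are accepted. Conversely, each part has $\ell_\infty$-diameter at most $\delta$, and all indicator functions are constant on it. So \eqref{eq:lip} gives $f_{Y,y}(x,\cdot)\ge b+\eta-L\delta\ge b$ on $T$.
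\end{proof}

\subsection{An approximation with the optimal number of binary variables}

We return to Assumption~\ref{as:boxes}. Model \eqref{eq:model} resolves $n$ coordinates to a precision of order $\eta$. We now show that $n-1$ suitable coordinates, resolved to order $\sqrt\eta$, are enough.

A semialgebraic set has \emph{complexity} at most $\beta$ if it is a Boolean combination of sign conditions on real polynomials whose degrees sum to at most $\beta$. The complexity of a map is that of its graph. We use three known results.
\begin{enumerate}
\item[(R1)] \emph{Quantifier elimination} \cite{BPR}. A set defined by a first-order formula over the reals is semialgebraic. Its complexity is bounded in terms of the number of variables and the number and degrees of the polynomials, independently of their coefficients.
\item[(R2)] \emph{Cylindrical decomposition} \cite{BPR}. A bounded semialgebraic set in $\R^n$ of complexity $\beta$ is a finite union of graphs $\{x'\in D,\ x_n=\psi(x')\}$ and bands $\{x'\in D,\ \psi^-(x')<x_n<\psi^+(x')\}$. Here $D\subseteq\R^{n-1}$ and the real functions $\psi$ and $\psi^-<\psi^+$ are semialgebraic. Their number and complexity are bounded in terms of $n$ and $\beta$.
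\item[(R3)] \emph{Yomdin--Gromov parametrization} (\cite{Gromov}, \cite[Theorem~1]{BN}). A semialgebraic set $G\subseteq[0,1]^{n+1}$ of dimension at most $d$ and complexity $\beta$ is the union of the images of finitely many semialgebraic $C^2$ maps $\phi_l:(0,1)^d\to G$. Their first partial derivatives are bounded by $1$ and their second partial derivatives by $2$ in absolute value. Their number and complexity are bounded in terms of $n$ and $\beta$.
\end{enumerate}
In the next two lemmas, $n\ge2$, and hidden constants depend only on $n$ and $\beta$. The first lemma removes real coefficients by the classical argument that bounds the weights of threshold functions \cite{MTT}.

\begin{lemma}\label{lem:circuit}
Let $\psi:(0,1)^{n-1}\to[-1,1]$ be semialgebraic of complexity $\beta$, and let $\ell\ge1$. There is a Boolean circuit of size $O(\ell^3)$ that, given $\theta\in(0,1)^{n-1}\cap4^{-\ell}\Z^{n-1}$, outputs a binary encoding of a number within $4^{-\ell}$ of $\psi(\theta)$.
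\end{lemma}

\begin{proof}
By (R1), whether $\psi(\theta)\ge s$ is determined by the signs of $O(1)$ polynomials $P(\theta,s)$ of degree at most $D=O(1)$. At the points $(\theta,s)\in[-1,1]^n\cap4^{-\ell}\Z^n$, we have $4^{\ell D}P(\theta,s)=a^\top u(\theta,s)$. Here $a$ is the coefficient vector of $P$, and the vector $u(\theta,s)$ of scaled monomials has integer entries with $O(\ell)$ bits.

For each of these finitely many points, require that $\tilde a^\top u(\theta,s)$ be at least $1$, equal to $0$, or at most $-1$, according to the sign of $P(\theta,s)$. This linear system in $\tilde a$ is solved by a positive multiple of $a$. It has $O(1)$ unknowns, so Cramer's rule, applied to a minimal face, gives a rational solution with $O(\ell)$ bits. After clearing denominators, we can compute the sign of $P(\theta,s)$ by $O(1)$ additions and multiplications of $O(\ell)$-bit integers. This takes $O(\ell^2)$ gates. Now $2\ell+1$ bisection steps on $[-1,1]$ locate $\psi(\theta)$ within $4^{-\ell}$, and they only query values $s\in4^{-\ell}\Z$.
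\end{proof}

\begin{lemma}\label{lem:milp}
Let $Z\subseteq[0,1]^n$ be nonempty and semialgebraic of complexity $\beta$, and let $0<\zeta\le\frac12$. There is a mixed-integer linear model with at most $\frac{n-1}2\log_2(1/\zeta)+O(1)$ binary variables and size $O(\log^3(1/\zeta))$ that has the following properties. It accepts all points of $Z$. Every accepted point is within $\ell_\infty$-distance $\zeta$ of a point of $Z$. It is feasible for every assignment of its binary variables.
\end{lemma}

\begin{proof}
Decompose $Z$ by (R2), and put $\psi^-=\psi^+=\psi$ for the graphs. Let $G\subseteq[0,1]^{n+1}$ be the union of the sets $\{(x',\psi^-(x'),\psi^+(x')):x'\in D\}$. It has dimension at most $n-1$ and complexity $O(1)$. For $g\in\overline G$, let $\seg(g)\coloneqq\{(g_1,\dots,g_{n-1})\}\times[g_n,g_{n+1}]$. Then
\begin{equation}\label{eq:seg}
 Z\subseteq\bigcup_{g\in G}\seg(g),\qquad\emptyset\ne\seg(g)\subseteq\overline Z\quad\text{for all }g\in\overline G.
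\end{equation}
Take maps $\phi_l:(0,1)^{n-1}\to G$ from (R3), and repeat some of them so that their number is a power of two. They are Lipschitz, so they extend to maps $[0,1]^{n-1}\to\overline G$.

Let $\ell$ be the smallest integer with $\Delta\coloneqq n^24^{-\ell}\le\zeta/3$. Divide $[0,1]^{n-1}$ into closed cubes of side $2^{-\ell}$. The binary variables select an index $l$ and the center $\bar\theta$ of one cube. This takes $(n-1)\ell+O(1)$ bits, which is the asserted number.

The first derivatives of $\phi_l$ have complexity $O(1)$ by (R1). By Lemma~\ref{lem:circuit}, a circuit of size $O(\ell^3)$ computes from $(l,\bar\theta)$ a vector $\tilde\phi$ and a matrix $\tilde J$ that agree entrywise, up to $4^{-\ell}$, with the value and the Jacobian of $\phi_l$ at $\bar\theta$. With continuous variables $\theta$ and $g$, we impose
\begin{equation}\label{eq:tube}
\begin{gathered}
 \|\theta\|_\infty\le2^{-\ell-1},\qquad g=\tilde\phi+\tilde J\theta,\\
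 |x_j-g_j|\le\Delta\quad(j<n),\qquad g_n-\Delta\le x_n\le g_{n+1}+\Delta.
\end{gathered}
\end{equation}
By Remark~\ref{rem:lin}, this is a linear model of size $O(\ell^3)$. Taylor's theorem gives
\[
 \|g-\phi_l(\bar\theta+\theta)\|_\infty\le\Big(1+\frac{n-1}4+\frac{(n-1)^2}4\Big)4^{-\ell}\le\Delta.
\]
Thus, for given $l$, $\bar\theta$ and $\theta$, every $x\in\seg(\phi_l(\bar\theta+\theta))$ satisfies \eqref{eq:tube}. Conversely, every $x$ that satisfies \eqref{eq:tube} is within $2\Delta<\zeta$ of this segment. The three properties now follow from \eqref{eq:seg}.
\end{proof}

A neighborhood of $F(b+\eta)$ need not be safe, because $\Phi$ can jump. We therefore apply Lemma~\ref{lem:milp} to each order type separately.

\begin{theorem}\label{thm:sharp}
There is a constant $\Gamma$, depending only on $m$ and $r$, such that the following holds. For every $0<\eta\le LM/2$, there is an $\eta$-tight safe approximation with at most
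\[
 \Big(km-\frac12\Big)\log_2\frac{LM}\eta+\Gamma
\]
binary variables and size at most $\Gamma\log_2^3(LM/\eta)$. All its constraints are linear, except for one $2\times2$ matrix inequality. If $w_1,\dots,w_k\ge0$, it can be chosen as a mixed-integer linear program.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of order types that occur in $F(b+\eta)$. If $\Omega=\emptyset$, an infeasible model suffices. Otherwise, let $Z_\omega\coloneqq\{x\in F(b+\eta):o(x)=\omega\}$ for $\omega\in\Omega$. The number $|\Omega|$ is bounded in terms of $m$ and $r$. By \eqref{eq:formula} and (R1), so is the complexity of $Z_\omega$.

Apply Lemma~\ref{lem:milp} to $Z_\omega/M$ with $\zeta=\eta/(LM)$, and scale back. For each $\omega$, this gives a submodel in its own continuous variables, including a copy $x^\omega$ of $x$. We let all submodels share one vector of binary variables. Next, we add the $n\rho$ rank variables, the comparison circuits, and the constraints \eqref{eq:order} and \eqref{eq:strict}. A further circuit computes the bits $a_\omega$ that indicate $o=\omega$. Finally, we impose
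\[
 \sum_{\omega\in\Omega}a_\omega=1,\qquad\|x-x^\omega\|_\infty\le2M(1-a_\omega)\quad(\omega\in\Omega).
\]
Since $(n-1)/2=km-\frac12$, the size and the number of binary variables are as claimed.

\emph{Tightness.} Let $x\in Z_\omega$. Choose the ranks and $\gamma,\gamma'$ as in the proof of Theorem~\ref{thm:explicit}, and choose the shared bits so that $x^\omega=x$ is feasible. Every other submodel is feasible for these bits. Its copy of $x$ lies in $[-M/2,3M/2]^n$ and is therefore within $2M$ of $x$. So $x$ is accepted.

\emph{Safety.} Let $x$ be accepted with $a_\omega=1$. Then $o(x)=\omega$, and there is $x'\in Z_\omega$ with $\|x-x'\|_\infty\le\eta/L$. Lemma~\ref{lem:cells}(c) gives $\Phi(x)\ge\Phi(x')-\eta\ge b$.

\emph{Nonnegative weights.} Replace \eqref{eq:strict} by $\gamma=0$. This preserves tightness. An accepted $x$ now satisfies the comparisons prescribed by $\omega$ in their weak form. With $x'$ as above, the points $x+s(x'-x)$, $0<s\le1$, have order type $\omega$. By Lemma~\ref{lem:cells}(c), they lie in $F(b)$. Since the boxes are closed, $x\mapsto\one_{X_i}(t)$ is upper semicontinuous for each $t$. By Fatou's lemma, so is $x\mapsto\P(X_i)$ for each $\P$. For $w\ge0$, the infimum $\Phi$ inherits this property. Letting $s\to0$ gives $\Phi(x)\ge b$.
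\end{proof}

Theorem~\ref{thm:sharp} is an existence result. Its constant comes from quantifier elimination, and we do not claim an efficient construction. The model intended for computation is \eqref{eq:model}.

\section{An Example and a Matching Lower Bound}\label{sec:example}

We now give instances on which $\Phi$ is a strictly \emph{convex} quadratic function of all $n=2km$ variables on a cube. They satisfy the stronger condition \eqref{eq:old} of \cite{DLR} and have positive weights.

\begin{example}[Nested bins]\label{ex:nested}
Let $k,m\ge1$ and
\[
 M=2k+2,\quad\mu=(k+1,\dots,k+1)^\top,\quad\Sigma=\frac{k^2}{2m}\mathrm{Id},\quad\varepsilon_\mu=\varepsilon_\Sigma=1,\quad w_i=2i-1.
\]
For $i\in[k]$, $j\in[m]$ and $\sigma\in\{\pm1\}$, we require
\[
 \P(T_{ij\sigma})\le\frac1{2n},\qquad T_{ij\sigma}\coloneqq\big\{t\in T:\ i-\tfrac12\le\sigma(t_j-\mu_j)\le i\big\}.
\]
We describe a decision by the numbers $\xi_{ij\pm}\coloneqq\pm(x_{ij}^\pm-\mu_j)$. Let $C$ be the cube given by $i-\frac12\le\xi_{ij\sigma}\le i-\frac14$, let $\bar\xi$ be its center, and let $b$ be the value of $\Phi$ there.
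\end{example}

\begin{prop}\label{prop:closed}
In Example~\ref{ex:nested}, every $x\in C$ satisfies
\[
 \Phi(x)=\frac{k^2}2-\frac1{2n}\sum_{i,j,\sigma}\big(i^2-\xi_{ij\sigma}^2\big)=b+\frac{\|\xi\|_2^2-\|\bar\xi\|_2^2}{2n}.
\]
\end{prop}

\begin{proof}
Fix $j$ and $\sigma$. We claim that every $u\ge0$ satisfies
\begin{equation}\label{eq:scalar}
 \sum_{i:\ \xi_{ij\sigma}<u}(2i-1)\ \le\ u^2+\sum_{i=1}^k\big(i^2-\xi_{ij\sigma}^2\big)\one_{[i-1/2,\,i]}(u).
\end{equation}
If the left-hand sum has $l$ terms, it equals $l^2$, so the claim is clear for $u\ge l$. Otherwise $\xi_{lj\sigma}<u<l$, and the right-hand side is at least $u^2+l^2-\xi_{lj\sigma}^2\ge l^2$.

Write $z=t-\mu$. The loss $k^2-v(x,t)$ is the total weight of the boxes that miss $t$. If $X_i$ misses $t$, then $\sigma z_j>\xi_{ij\sigma}$ for some $j$ and $\sigma$. Summing \eqref{eq:scalar} with $u=\max\{\sigma z_j,0\}$ over $j$ and $\sigma$ therefore gives
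\[
 k^2-v(x,t)\le\|z\|_2^2+\sum_{i,j,\sigma}\big(i^2-\xi_{ij\sigma}^2\big)\one_{T_{ij\sigma}}(t).
\]
Every $\P\in\Pcal$ has $\E_\P\|z\|_2^2\le\Tr\Sigma=k^2/2$. Taking expectations shows that $\Phi(x)$ is at least the asserted value.

For the reverse inequality, let $0<\alpha\le\frac14$. We distribute $z$ as follows.
\begin{itemize}
\item Each point $\sigma(\xi_{ij\sigma}+\alpha)\mathbf u_j$ gets mass $1/(2n)$. There, $t$ lies in $T_{ij\sigma}$ and in no other confidence set, and the loss is $i^2$.
\item Each point $(k+\alpha)\mathbf u_j$ gets mass
\[
 \vartheta_j\coloneqq\frac1{(k+\alpha)^2}\Big(\frac{k^2}{2m}-\frac1{2n}\sum_{i,\sigma}(\xi_{ij\sigma}+\alpha)^2\Big).
\]
Since $\xi_{ij\sigma}+\alpha\le k$, we have $0\le\vartheta_j\le1/(2m)$. There, $t$ lies in no confidence set, and the loss is $k^2$.
\item The remaining mass $\frac12-\sum_j\vartheta_j\ge0$ is placed at $z=0$. There, $t$ lies in no confidence set, and the loss is zero.
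\end{itemize}
This measure has $\E(zz^\top)=\Sigma$. Hence $\E(A_2)=0$, and $\E(A_1)$ is the second moment matrix of $(z,1)$, which is positive semidefinite. So the measure belongs to $\Pcal$. As $\alpha\to0$, its expected loss tends to $\frac{k^2}2+\frac1{2n}\sum_{i,j,\sigma}(i^2-\xi_{ij\sigma}^2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k,m\ge1$ and $\eta>0$. In Example~\ref{ex:nested}, consider any mixed-integer convex model that accepts all points of $C\cap F(b+\eta)$ and only points of $F(b)$. Its number of integer variables satisfies
\[
 q\ \ge\ \Big(km-\frac12\Big)\log_2\frac1{2304\,n^3\,\eta}.
\]
In particular, neither $F(b)$ nor $C\cap F(b)$ has an exact mixed-integer convex formulation.
\end{theorem}

\begin{proof}
We may assume $\eta\le1/(32n)$, since the bound is negative otherwise. Single out the coordinate $\xi_{k1+}$. Let each of the other $n-1$ coordinates range over a grid of spacing $3\sqrt{n\eta}$ within distance $1/(32n)$ of its central value. This gives at least $(48n^{3/2}\sqrt\eta)^{-(n-1)}$ choices.

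Relative to $\bar\xi$, each choice changes the sum of squares of these coordinates by at most $k/16$. Moreover, $2n\eta\le k/16$. Within $C$, the difference $\xi_{k1+}^2-\bar\xi_{k1+}^2$ takes every value in $[-k/8,k/8]$. Hence each choice extends to a point of $C$ with $\|\xi\|_2^2=\|\bar\xi\|_2^2+2n\eta$. By Proposition~\ref{prop:closed}, these points have $\Phi=b+\eta$, so they are accepted. At the midpoint of two of them, $\xi\ne\xi'$, the value of $\Phi$ is
\[
 b+\eta-\frac{\|\xi-\xi'\|_2^2}{8n}\le b+\eta-\frac98\eta<b.
\]
Thus no such midpoint is accepted.

We now argue as in \cite{LVZ}. Choose a feasible solution of the model for each of the points. If the integer parts of two solutions were congruent modulo $2$, their average would be feasible, and a midpoint would be accepted. Therefore $2^q\ge(48n^{3/2}\sqrt\eta)^{-(n-1)}$, which is the asserted bound. An exact formulation would satisfy it for every $\eta>0$, which is impossible.
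\end{proof}

By Theorems~\ref{thm:sharp} and~\ref{thm:lower}, the least number of integer variables in an $\eta$-tight safe approximation of Example~\ref{ex:nested} is
\[
 \big(km-\tfrac12\big)\log_2(1/\eta)+O(1)\qquad(\eta\to0).
\]
Theorem~\ref{thm:lower} also shows that the size $O(\log(1/\eta))$ of the explicit model \eqref{eq:model} has the best possible order in $\eta$.

\begin{remark}\label{rem:disc}
The parity argument also shows that Assumption~\ref{as:boxes} cannot simply be dropped. Let $m=2$, $k=1$, $w_1=-1$ and $b=-\frac12$. Require $\P(T_1)\ge1$ for an open disc $T_1\subseteq T$ centered at $\mu$, and take $\Sigma$ so large that \eqref{eq:moments} is redundant. The infinitely many one-point boxes on the boundary circle have $\Phi=0$, while the midpoint of any two of them has $\Phi=-1$. So no mixed-integer convex model satisfies \eqref{eq:tight} for $\eta\le\frac12$.
\end{remark}

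\section{Conclusion}

For confidence sets composed of boxes, the grid in the safe approximation of \cite{DLR} can be replaced by cells that move with the decision. This yields an explicit MISDP that loses only decisions with slack below $\eta$ and has size logarithmic in $1/\eta$. The worst-case number of integer variables needed for this guarantee is $(km-\frac12)\log_2(1/\eta)$, up to an additive constant.

Our results concern accuracy and model size. We have not run numerical experiments, and the big-$M$ constraints in \eqref{eq:model} may lead to weak continuous relaxations. It remains open whether the optimal number of integer variables can be attained by an explicit model of size $O(\log(1/\eta))$.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BHH} B.~Beach, R.~Hildebrand, J.~Huchette, \emph{Compact mixed-integer programming relaxations in quadratic optimization}, arXiv:2011.08823.

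\bibitem{BP} D.~Bertsimas, I.~Popescu, \emph{Optimal inequalities in probability theory: a convex optimization approach}, SIAM J. Optim. 15 (2005), 780--804.

\bibitem{BN} G.~Binyamini, D.~Novikov, \emph{Complex cellular structures}, Ann. of Math. 190 (2019), 145--248; arXiv:1802.07577.

\bibitem{DY} E.~Delage, Y.~Ye, \emph{Distributionally robust optimization under moment uncertainty with application to data-driven problems}, Oper. Res. 58 (2010), 595--612.

\bibitem{DLR} J.~Dienstbier, F.~Liers, J.~Rolfes, \emph{A positive semidefinite safe approximation of multivariate distributionally robust constraints determined by simple functions}, J. Optim. Theory Appl. 208, Article 1, doi:10.1007/s10957-025-02791-5; arXiv:2310.05612.

\bibitem{DLRR} J.~Dienstbier, F.~Liers, F.~R\"osel, J.~Rolfes, \emph{Safe mixed-integer approximation for non-convex distributional robustness with univariate indicator functions}, arXiv:2301.11185, version of October 2026.

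\bibitem{Glover} F.~Glover, \emph{Improved linear integer programming formulations of nonlinear integer problems}, Management Sci. 22 (1975), 455--460.

\bibitem{Gromov} M.~Gromov, \emph{Entropy, homology and semialgebraic geometry}, Ast\'erisque 145--146 (1987), 225--240.

\bibitem{GACD} A.~Gupte, S.~Ahmed, M.~S.~Cheon, S.~Dey, \emph{Solving mixed integer bilinear problems using MILP formulations}, SIAM J. Optim. 23 (2013), 721--744.

\bibitem{KSW} D.~Kuhn, S.~Shafiee, W.~Wiesemann, \emph{Distributionally robust optimization}, arXiv:2411.02549.

\bibitem{LVZ} M.~Lubin, J.~P.~Vielma, I.~Zadik, \emph{Mixed-integer convex representability}, Math. Oper. Res. 47 (2022), 720--749; arXiv:1706.05135.

\bibitem{MTT} S.~Muroga, I.~Toda, S.~Takasu, \emph{Theory of majority decision elements}, J. Franklin Inst. 271 (1961), 376--418.

\bibitem{Shapiro} A.~Shapiro, \emph{On duality theory of conic linear problems}, in: Semi-Infinite Programming, Kluwer, 2001, 135--165.

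\bibitem{TZ} Y.~Tian, B.~Zeng, \emph{A primal perspective on distributionally robust optimization: an investigation on modeling and solution strategies}, arXiv:2608.04123.

\bibitem{VBC} L.~Vandenberghe, S.~Boyd, K.~Comanor, \emph{Generalized Chebyshev bounds via semidefinite programming}, SIAM Rev. 49 (2007), 52--64.

\bibitem{VN} J.~P.~Vielma, G.~L.~Nemhauser, \emph{Modeling disjunctive constraints with a logarithmic number of binary variables and constraints}, Math. Program. 128 (2011), 49--72.

\bibitem{WKS} W.~Wiesemann, D.~Kuhn, M.~Sim, \emph{Distributionally robust convex optimization}, Oper. Res. 62 (2014), 1358--1376.

\bibitem{ZKR} S.~Zymler, D.~Kuhn, B.~Rustem, \emph{Distributionally robust joint chance constraints with second-order moment information}, Math. Program. 137 (2013), 167--198.

\end{thebibliography}

\end{document}
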